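# SMOOTH ACTIVATION FUNCTIONS WITHOUT UNIQUE NETWORK PARAMETERIZATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-zero, infinitely differentiable, odd or even activation function can vanish at infinity with all its derivatives and still allow one hidden unit to equal the sum of two others. It can be chosen either to decay like $|x|^{-\varepsilon(|x|)}$ for any prescribed $\varepsilon\to0$, or to have its $k$-th derivative bounded by $\exp(k^2\omega(k))$ for large $k$ and any prescribed $\omega\to\infty$. Among asymptotically constant activations with bounded derivatives, the first rate is optimal for the identity we use, and the second is optimal for all one-hidden-layer networks with rational input weights and biases. For real parameters we prove a weaker lower bound. It gives sign-uniqueness for every non-constant, odd or even, asymptotically constant activation that is bounded and holomorphic in a strip around the real axis.

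## 1 Introduction

Sussmann (1992) proved that a minimal one-hidden-layer hyperbolic tangent network can be recovered from the function it computes, apart from the order and signs of its units. Kůrková and Kainen (1994) studied the same question for asymptotically constant activations and traced non-uniqueness to identities among affine copies of the activation. Kainen, Kůrková, Kreinovich and Sirisengtaksin (1994) ruled out such identities for the Gaussian and for non-constant, odd or even, asymptotically constant rational functions. Each of their examples of non-uniqueness has an evident defect. The ramp has corners, while polynomials, the exponential, sine and cosine are not asymptotically constant. This raises the question whether smoothness and asymptotic constancy together force uniqueness.

Other uniqueness theorems use the complex singularities or the particular tails of the activation, or apply to generic activations (Albertini et al., 1993; Vlačić and Bölcskei, 2021; Zhang, 2024). The closest results based on smoothness come from wavelet theory. Daubechies and Lagarias (1991) showed that a lattice refinement equation has no non-zero, compactly supported $C^\infty$ solution. Dubickas and Xu (2008) allowed real dilations and shifts, and Wang and Xu (2011) allowed any dimension. Bourouihiya (2019) proved that three dilated translates of a non-zero Schwartz function are always independent.

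We answer the question in the negative, using three units. We then prove lower bounds showing that our examples can decay no faster and, for rational parameters, can be no smoother. The bound for real parameters extends both uniqueness theorems of Kainen et al. to a class defined without reference to poles or to a rate of decay. Section 2 fixes terminology, section 3 states the results, and section 4 contains the proofs.

## 2 Sign-uniqueness and affine relations

A one-hidden-layer network with activation $s:\mathbf R\to\mathbf R$ computes
$$\mathbf x\mapsto\sum_{k=1}^K\beta_k\,s(\mathbf w_k\cdot\mathbf x+b_k)+t,\qquad \mathbf x\in\mathbf R^n .$$
We call its parameterization *sign-reduced* if no $\beta_k$ vanishes, the pairs $(\mathbf w_k,b_k)$ are distinct, and each $\mathbf w_k$ is non-zero with positive first non-zero entry. It is *rational* if all $\mathbf w_k$ and $b_k$ are rational; the $\beta_k$ and $t$ remain arbitrary. An odd or even $s$ has the *sign-uniqueness property* if sign-reduced parameterizations of the same function can differ only in the order of their units.

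A *relation of length $J\ge1$* for $s$ is an identity
$$\sum_{j=1}^J c_j\,s(a_jx+b_j)=\text{const},\qquad x\in\mathbf R, \tag{1}$$
with $c_j\ne0$, $a_j>0$ and distinct pairs $(a_j,b_j)$. It is *rational* if all $a_j$ and $b_j$ are.

**Proposition 1.** *Suppose that two sign-reduced parameterizations, with $K$ and $K'$ units, compute the same function and are not permutations of one another. Then $s$ has a relation of length at most $K+K'$. If both parameterizations are rational, the relation can be taken rational.*

To see this, subtract one network from the other and collect equal units. At least one unit survives. Now restrict to the line $\mathbf x=x(1,\epsilon,\dots,\epsilon^{n-1})$. For small rational $\epsilon>0$, the resulting weights are positive and distinct units remain distinct.

A function is *asymptotically constant* if both limits $s(\pm\infty)$ exist and are finite. We put
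$$M_k=\sup_{x\in\mathbf R}|s^{(k)}(x)|$$
and call a $C^\infty$ function *uniformly smooth* if $M_k<\infty$ for every $k\ge0$.

## 3 Main results

Our examples solve the equation
$$s(x)=s(3x-1)+s(3x+1). \tag{2}$$

**Theorem 1.** *Equation (2) has non-zero even and non-zero odd $C^\infty$ solutions that tend to $0$ at $\pm\infty$ together with all their derivatives. These activations do not have the sign-uniqueness property. They can be chosen to meet either one of the following requirements.*

*(a) For a given positive function $\varepsilon$ with $\varepsilon(x)\to0$ as $x\to\infty$, and for every $k\ge0$, we have $s^{(k)}(x)=O(|x|^{-\varepsilon(|x|)})$ as $|x|\to\infty$.*

*(b) For a given sequence $\omega(k)\to\infty$, we have $M_k\le\exp(k^2\omega(k))$ for all large $k$.*

Written as $s(x)-s(3x+1)=s(3x-1)$, equation (2) violates sign-uniqueness even when the units within each network must have distinct input weights.

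In (b), the sequence $\omega$ cannot be replaced by a constant, however many rational units are allowed.

**Theorem 2.** *Let $s$ be non-constant, asymptotically constant and uniformly smooth. If $s$ has a rational relation, then*
$$\limsup_{k\to\infty}\frac{\log M_k}{k^2}=\infty .$$

For real parameters we obtain a smaller exponent, which depends on the length of the relation.

**Theorem 3.** *Let $s$ be non-constant, asymptotically constant and uniformly smooth. If $s$ has a relation of length $J$, then*
$$\limsup_{k\to\infty}\frac{\log M_k}{k^{1+1/(J+2)}}=\infty .$$

Proposition 1, Theorem 3 and Cauchy's estimates give the following.

**Corollary.** *Let $s$ be non-constant, odd or even, and asymptotically constant. If $s$ is $C^\infty$ and $M_k\le C^{k+1}(k!)^\sigma$ for some $C,\sigma$ and all $k$, then $s$ has the sign-uniqueness property. In particular, this holds if $s$ extends to a bounded holomorphic function on some strip $|\Im z|<\delta$.*

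The corollary covers the hyperbolic tangent, the Gaussian and the rational activations of Kainen et al. It also covers oscillating functions with very slow decay, such as $\cos x/\log(2+x^2)$.

Our last theorem shows that the function $\varepsilon$ in Theorem 1(a) cannot be replaced by a positive constant.

**Theorem 4.** *Let $s$ be non-constant, asymptotically constant and uniformly smooth. Suppose that, for some $1\le p<\infty$, we have $s-s(+\infty)\in L^p(0,\infty)$ and $s-s(-\infty)\in L^p(-\infty,0)$. Then $s$ has no rational relation in which all ratios $a_j/a_1$ are integer powers of a single positive rational number.*

Uniqueness matters for learning because it lets a search visit one parameterization per function. Floating-point parameters are rational. For such parameters, Theorems 1(b) and 2 identify the exact growth condition on derivatives that guarantees sign-uniqueness for non-constant, asymptotically constant activations: $\log M_k\le Ck^2$. Beyond this condition, sorting the units can leave infinitely many parameterizations of one function, since (2) can be iterated.

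Two questions remain open here. For real parameters we do not close the gap between the exponents $1+1/(J+2)$ and $2$. We also do not know whether Theorem 4 extends, for every finite $p$, to all relations.

## 4 Proofs

The methods come from the uniqueness theory of trigonometric series. Lyons (1986) showed that a measure with Fourier coefficients tending to zero can live on numbers with abnormal digits, and this suggested our construction. The signed averaging of Riesz products uses a lemma of Kahane (see Kahane and Salem, 1994), in the manner of Körner, Kaufman, and Lev and Olevskii (2011). The proofs of Theorems 2 and 3 end with adaptations of two classical uniqueness arguments: that for Piatetski-Shapiro's $H^{(n)}$-sets, and that for sets with small covering numbers (Kahane, 1969). We prove the versions we need.

Write $e_\tau(\xi)=e^{2\pi i\tau\xi}$ and $\hat h(x)=\int h(\xi)e^{-2\pi ix\xi}\,d\xi$. The letters $c$ and $C$ denote positive constants that may change from line to line.

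**Lemma 1.** *Let $q\ge1$ be an integer. There are real numbers $\gamma_S$, indexed by the sets $S\subset\{0,\dots,64q-1\}$ with $|S|\ge q$, such that*
$$\sum_S\gamma_S=1,\qquad \sum_S|\gamma_S|\le11^q,\qquad \Big|\sum_{S\supset T}\gamma_S\Big|\le2^{1-q}\quad\text{for all }T\ne\emptyset .$$

*Proof.* For $0\le j\le q$ let $t_j=(q+j)/(8q)\in[\frac18,\frac14]$. Let $\rho_j=\prod_{i\ne j}t_i/(t_i-t_j)$ be the weights of Lagrange extrapolation to $0$. Then $\sum\rho_j=1$, and $\sum\rho_jt_j^m=0$ for $1\le m\le q$. For $m>q$, the remainder formula for interpolation gives
$$\Big|\sum_j\rho_jt_j^m\Big|\le\binom m{q+1}4^{-m}\le2^{-q}.$$
Moreover,
$$\sum_j|\rho_j|\le\sum_j\frac{(2q)^q}{j!\,(q-j)!}=\frac{(4q)^q}{q!}\le(4e)^q\le11^q .$$

Select each of the $64q$ indices independently with probability $t_j$. If fewer than $q$ are selected, replace the selection by the whole index set. Let $\pi_j$ be the law of the resulting set. Markov's inequality applied to $2^{-|S|}$ shows that a replacement has probability at most $2^q(1-t_j/2)^{64q}\le(2e^{-4})^q$. Put $\gamma_S=\sum_j\rho_j\pi_j(S)$. Then $\sum_{S\supset T}\gamma_S$ differs from $\sum_j\rho_jt_j^{|T|}$ by at most $(8e^{-3})^q\le2^{-q}$. □

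Define $Q_n$ for $n\in\mathbf Z$ by
$$Q_0=1,\qquad Q_{n+1}(\theta)=2\cos(\pi3^n\theta)\,Q_n(\theta). \tag{3}$$
For $n<0$ this is understood on $|\theta|<3/2$.

**Lemma 2.** *Let $L\ge2$ be even, let $D=(3^L-1)/2$, and put $\Phi_L(\theta)=(2\sin\pi\theta)^{2D}/\binom{2D}D$. Then $\Phi_L$ is a trigonometric polynomial of period $1$, degree $D$ and mean $1$, and its coefficients have modulus at most $1$. For real $\theta$,*
$$\Phi_L(\theta)\,|Q_L(\theta)|\le6^L\,3^{-L^2/16}.$$

*Proof.* The coefficients are $(-1)^m\binom{2D}{D+m}/\binom{2D}D$. Put $y=|\cos\pi\theta|$ and $\ell=L/2$. Since $\binom{2D}D\ge4^D/(2D+1)$, we have $\Phi_L\le3^Le^{-Dy^2}$. Using $|\cos\pi3^j\theta|\le3^jy$ for $j<\ell$, we get $|Q_L|\le2^L3^{\ell^2/2}y^\ell$. Finally, $\ell\le3^{\ell/2}$ and $2eD\ge3^{2\ell}$, so
$$y^\ell e^{-Dy^2}\le\Big(\frac{\ell}{2eD}\Big)^{\ell/2}\le3^{-3\ell^2/4}.\qquad\square$$

**Proof of Theorem 1.**

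By (3), the series $\sum_nQ_n(\theta)e^{i\pi3^n\theta x}$ formally solves (2). We shall integrate it against a distribution $G$ with two properties. The products $Q_nG$ become small faster than any exponential, which gives smoothness. The Fourier coefficients of $G$ tend to zero, which gives decay.

*The distribution.* Start with $q_1=1$ and $L_1=2$. In passing from $\nu$ to $\nu+1$, double exactly one of $q_\nu$ and $L_\nu$, in such a way that both tend to infinity. Thus $q_\nu L_\nu=2^\nu$. Put $N_\nu=64\cdot2^\nu$. With the numbers of Lemma 1 for $q=q_\nu$, define
$$R_\nu(\theta)=\sum_S\gamma_S\prod_{i\in S}\Phi_{L_\nu}\big(3^{N_\nu+iL_\nu}\theta\big).$$

Every integer has a unique ternary expansion with digits $0,\pm1$. The frequencies of the $i$-th factor use only the $L_\nu$ positions starting at $N_\nu+iL_\nu$, and these blocks partition $[N_\nu,N_{\nu+1})$. Consider a frequency of $R_\nu$ whose non-zero blocks form the set $T$. Its coefficient is $\sum_{S\supset T}\gamma_S$ times a product of coefficients of $\Phi_{L_\nu}$. Hence $R_\nu$ has mean $1$, and its other coefficients have modulus at most $2^{1-q_\nu}\le1$.

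Different $R_\nu$ use disjoint positions. Each Fourier coefficient of the partial products of $G_\mu=\prod_{\nu\ge\mu}R_\nu$ is therefore eventually constant and bounded by $1$. So $G_\mu$ is a real periodic distribution of mean $1$. Its $m$-th coefficient has modulus at most $\eta(|m|)$, where
$$\eta(y)=2^{1-q_\nu}\quad\text{for }3^{N_\nu}/2<y\le3^{N_{\nu+1}}/2,$$
and $\eta(y)=1$ for smaller $y\ge0$. The function $\eta$ decreases to $0$. If $h$ is smooth and supported in $[0,1]$, then $|\hat h(y)|\le C\|h\|_{C^2}(1+|y|)^{-2}$. Consequently
$$|\langle G_\mu,he_y\rangle|\le C\|h\|_{C^2}V(y),\qquad V(y)=\eta(|y|/2)+(1+|y|)^{-1}. \tag{4}$$

Let $G=G_1$. It is not supported on $\mathbf Z$, since otherwise its coefficients would be the values of a polynomial. Choose a real smooth $\varphi$ with $\varphi G\ne0$, whose support lies in $(0,1)$ and in some interval $[\theta_0,2\theta_0]$. Define
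$$f_n(x)=\langle G,\ \varphi\,Q_n\,e_{3^nx/2}\rangle,\qquad f=\sum_{n\in\mathbf Z}f_n .$$
By (3),
$$f_n(3x-1)+f_n(3x+1)=f_{n+1}(x). \tag{5}$$

*Convergence.* For $n<0$ we have $Q_n(\theta)=2^n\prod_{j=1}^{|n|}\sec(\pi3^{-j}\theta)$. These products of secants are uniformly bounded on the complex disc $|\theta|\le5/4$, so $\|Q_n\|_{C^2[0,1]}\le C2^n$. By (4),
$$|f_n^{(k)}(x)|\le C^{k+1}\,2^n\,V(3^nx/2)\qquad(n<N_2). \tag{6}$$

Now let $N_{\nu+1}\le n<N_{\nu+2}$ with $\nu\ge1$. For $\mu\le\nu$, apply Lemma 2 to each block $i\in S$, and bound the remaining factors $2\cos$ by $2$. Since $|S|\ge q_\mu$ and $q_\mu\le N_\mu/128$, we get
$$\Big|R_\mu(\theta)\prod_{N_\mu\le j<N_{\mu+1}}2\cos\pi3^j\theta\Big|\le11^{q_\mu}\,6^{N_\mu}\,3^{-q_\mu L_\mu^2/16}\le7^{N_\mu}\,3^{-2^\mu L_\mu/16}.$$
As $n<256\cdot2^\nu$, it follows that
$$|Q_nR_1\cdots R_\nu|\le7^n\,3^{-nL_\nu/4096}.$$
The frequencies of this trigonometric polynomial have modulus at most $3^n$. By Bernstein's inequality, its $C^2$ norm is at most $C9^n$ times its supremum. Writing $G=R_1\cdots R_\nu G_{\nu+1}$ and applying (4) to $G_{\nu+1}$, we obtain
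$$|f_n^{(k)}(x)|\le C^{k+1}\,3^{\,n(k+4-L_\nu/4096)}\,V(3^nx/2). \tag{7}$$

Since $L_\nu\to\infty$, (6) and (7) show that the series for $f$ and all its derivatives converge uniformly. By (5), $f$ solves (2). For large $|x|$, split the series at $3^n=4|x|^{-1/2}$. By (6), the lower part is $O(|x|^{-1/4})$. In the upper part, $V(3^nx/2)\le\eta(|x|^{1/2})+|x|^{-1/2}$. Thus, for each $k$,
$$f^{(k)}(x)=O\big(\eta(|x|^{1/2})+|x|^{-1/4}\big), \tag{8}$$
which tends to $0$.

*Non-triviality.* The Fourier transform of $f_n$ is supported in $3^n[\theta_0/2,\theta_0]$, and these intervals are disjoint. Near $[\theta_0/2,\theta_0]$, the transform of $f$ therefore equals that of $f_0$, which is a dilate of $\varphi G\ne0$. The transform of $\bar f$ vanishes there. Hence $\Re f$ and $\Im f$ are both non-zero. Since $f(-x)=\overline{f(x)}$, the first is even and the second is odd.

*Requirement (a).* If $3^{N_\nu}/2<x^{1/2}\le3^{N_{\nu+1}}/2$, then $x\le2^{512q_\nu L_\nu}$, so $\eta(x^{1/2})\le2x^{-1/(512L_\nu)}$. Let $L_\nu$ grow so slowly that, for all large $\nu$, we have $\varepsilon(x)\le1/(512L_\nu)$ whenever $x>9^{N_\nu}/4$. Then (8) gives (a).

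*Requirement (b).* Instead let $q_\nu$ grow so slowly that $q_\nu\le\nu$ and $q_\nu=o(\omega(\nu))$. Given $k$, let $\mu$ be the first index with $L_\mu\ge4096(k+5)$. Then $L_\mu=O(k)$. Also $\mu\le k$ for large $k$, because $L_k\ge2^k/k$. Thus $N_{\mu+1}=128q_\mu L_\mu=O(kq_k)$. For $n\ge N_{\mu+1}$, the power of $3$ in (7) is at most $3^{-n}$. Summing (6) and (7) gives
$$M_k\le C^{k+1}\,3^{(k+4)N_{\mu+1}}\le\exp(Ck^2q_k),$$
which proves (b). □

**Preparation for the lower bounds.**

From now on $s$ is non-constant, asymptotically constant and uniformly smooth, and satisfies (1). In particular $J\ge2$. For $h\in C_c^\infty(\mathbf R\setminus\{0\})$ put
$$F(h)=\int s(x)\hat h(x)\,dx,\qquad\|h\|_A=\|\hat h\|_1 .$$
Then $|F(h)|\le M_0\|h\|_A$. The norm $\|\cdot\|_A$ is unchanged by dilation and by multiplication by $e_\tau$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|h\|_A\le C\big(\|h\|_2\|h'\|_2\big)^{1/2}. \tag{9}$$
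For a function of period $1$, the same bound holds for the sum of the moduli of its non-constant Fourier coefficients.

Fix a compact interval $I$ not containing $0$ and a smooth $\varphi$ supported in $I$. Since $\int\hat\varphi=\varphi(0)=0$, dominated convergence gives
$$u(\tau):=F(\varphi e_\tau)=\int s(x+\tau)\hat\varphi(x)\,dx\longrightarrow0\qquad(|\tau|\to\infty). \tag{10}$$
In each of the three proofs we suppose that the theorem fails and deduce $F(\varphi)=0$. As $I$ and $\varphi$ are arbitrary, the Fourier transform of $s$ is then supported at $0$. Hence $s$ is a bounded polynomial, so it is constant, a contradiction.

A *$\delta$-cutoff* of a set $Y$ is a smooth function with values in $[0,1]$ that equals $1$ within distance $\delta$ of $Y$, is supported within distance $3\delta$ of $Y$, and has derivative bounded by $C/\delta$. We obtain one by mollifying the indicator of the $2\delta$-neighbourhood of $Y$. It is periodic if $Y$ is.

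Rescale $x$ so that the largest $a_j$ is $1$. Let the other distinct weights be $1/\alpha_1,\dots,1/\alpha_r$, and put
$$P(\xi)=\sum_{a_j=1}c_je_{b_j}(\xi),\qquad P_i(\xi)=-\sum_{a_j=1/\alpha_i}c_je_{b_j}(\alpha_i\xi).$$
If there are no other weights, take $r=1$, $\alpha_1=2$ and $P_1=0$. In all cases $1\le r\le J-1$ and $\alpha:=\min\alpha_i>1$. Integrating (1) against $\hat h$ gives
$$F(Ph)=\sum_{i=1}^rF\big((P_ih)(\cdot/\alpha_i)\big). \tag{11}$$

The next lemma is a standard fact about exponential sums.

**Lemma 3.** *There are an integer $d\ge1$ and a set $E\subset\mathbf R$, with at most $d$ points in each unit interval, such that*
$$|P(\xi)|\ge c\,\Delta(\xi)^d\quad(\xi\in\mathbf R),\qquad\text{where }\Delta(\xi)=\min\{1,\operatorname{dist}(\xi,E)\}.$$
*If the $b_j$ are rational, we may take $E=\{\theta_1,\dots,\theta_d\}+\mathbf Z$.*

*Proof.* The entire functions $z\mapsto P(\xi+z)$ lie in the compact family $\sum_{a_j=1}c_j\zeta_je_{b_j}(z)$, $|\zeta_j|=1$. No member of this family vanishes identically. By Rouché's theorem and compactness, each member has modulus at least $c$ on some circle $|z|=\rho\in(2,3)$ and has at most $d$ zeros $z_i$ inside it, with $c$ and $d$ uniform. Dividing out these zeros and applying the minimum principle gives $|P(\xi)|\ge c\,6^{-d}\prod|z_i|$.

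Let $E$ consist of the real parts of the zeros of $P$ in $|\Im z|\le1$. Then $|z_i|\ge\Delta(\xi)$, and $E$ has at most $d$ points in $[\xi-1,\xi+1]$. If the $b_j$ are rational, $P$ has an integer period. In that case replace $E$ by $(E\cup\{0\})+\mathbf Z$ and increase $d$. □

A *path* is a sequence $1=\lambda_0,\lambda_1,\dots,\lambda_n$ whose consecutive ratios lie in $\{\alpha_1,\dots,\alpha_r\}$. Its first $n$ terms belong to
$$\Lambda_n=\{\alpha_1^{v_1}\cdots\alpha_r^{v_r}:\ v_i\in\{0,\dots,n-1\}\}.$$

**Lemma 4.** *Let $n,k\ge1$ and $B\ge1$. Let $h$ be smooth and supported in $I$, and suppose that $\prod_{j<n}\Delta(\lambda_j\xi)\ge1/B$ for every path and every $\xi\in\operatorname{supp}h$. Then, for all real $\tau$,*
$$|F(he_\tau)|\le C^{n+k}\,\alpha^{-nk}\,M_k\,B^{2d}\,\|h\|_{C^1},$$
*where $C$ depends only on the relation and on $I$.*

*Proof.* The hypothesis allows us to divide by $P$ and apply (11) $n$ times. This writes $F(he_\tau)$ as a sum, over the $r^n$ paths, of the terms $F((ge_\tau)(\cdot/\lambda_n))$, where
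$$g(\xi)=h(\xi)\prod_{j<n}\frac{P_{i_j}(\lambda_j\xi)}{P(\lambda_j\xi)},\qquad\lambda_{j+1}=\alpha_{i_j}\lambda_j .$$
Lemma 3 and the quotient rule give $\|g\|_{C^1}\le C^nB^{2d}\|h\|_{C^1}$. After $k$ integrations by parts in the definition of $F$, each term is bounded by
$$M_k\,\lambda_n^{-k}\,\|g(\xi)(2\pi\xi)^{-k}\|_A .$$
Now use (9) and $\lambda_n\ge\alpha^n$. □

**Proof of Theorem 2.**

Suppose that $\log M_k\le Ck^2$ for all $k\ge1$. Take $k$ to be the integer part of a small constant times $n$. Then $C^{n+k}\alpha^{-nk}M_k\le e^{-3\kappa n^2}$ for some $\kappa>0$ and all large $n$. Put $\beta=\kappa/d$. Lemma 4 gives
$$|F(h)|\le e^{-\kappa n^2}\|h\|_{C^1} \tag{12}$$
whenever $\operatorname{supp}h\subset I$ and $\Delta(\lambda\xi)\ge e^{-\beta n}$ for all $\lambda\in\Lambda_n$ and $\xi\in\operatorname{supp}h$.

We show that the excluded points are detected by a bounded number of frequencies. Let $A$ be the product of the numerators of the $\alpha_i$. Fix an integer $b>(2d+1)\beta^{-1}\log A$, and put $\ell=\lceil n/b\rceil$ and $H=A^\ell$. Each $\lambda\in\Lambda_n$ factors as $\mu\lambda'$, where $\lambda'\in\Lambda_\ell$ and $\mu$ is one of the at most $b^r$ numbers $\prod\alpha_i^{\ell v_i}$ with $0\le v_i<b$. The quotient $H/\lambda'$ is a positive integer not exceeding $H$.

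By Dirichlet's theorem there is an integer $1\le q\le H^{2d}$ with $\operatorname{dist}(q\theta_i,\mathbf Z)\le H^{-2}$ for all $i$. Put $\tau_\mu=qH\mu\ge H$. If $\Delta(\lambda\xi)<e^{-\beta n}$, then multiplying $\lambda\xi$ by the integer $qH/\lambda'$ gives
$$\operatorname{dist}(\tau_\mu\xi,\mathbf Z)\le H^{-1}+H^{2d+1}e^{-\beta n}.$$
By the choice of $b$, the right side tends to $0$ as $n\to\infty$.

Fix a small $\epsilon>0$ and let $\psi$ be an $\epsilon$-cutoff of $\mathbf Z$. Its Fourier coefficients $\psi_m$ satisfy $|\psi_m|\le6\epsilon$ and $\sum|\psi_m|\le C_0$, where $C_0\ge1$ is absolute. Put
$$\chi(\xi)=\prod_\mu\big(1-\psi(\tau_\mu\xi)\big).$$
For large $n$, (12) applies to $\varphi\chi$, whose $C^1$ norm is at most $e^{O(n)}$. Hence $F(\varphi\chi)\to0$.

On the other hand, $F(\varphi(1-\chi))$ is a signed sum, over non-empty sets $S$ of values of $\mu$, of the series
$$\sum_{m\in\mathbf Z^S}\Big(\prod_{\mu\in S}\psi_{m_\mu}\Big)\,u\Big(\sum_{\mu\in S}m_\mu\tau_\mu\Big).$$
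When all coordinates of $m$ but one are fixed, at most one value of the remaining coordinate puts the argument of $u$ in $(-H/2,H/2)$. Therefore
$$|F(\varphi(1-\chi))|\le(1+C_0)^{b^r}\Big(6\epsilon\sup|u|+\sup_{|\tau|\ge H/2}|u(\tau)|\Big).$$
Let $n\to\infty$ and use (10), and then let $\epsilon\to0$. We obtain $F(\varphi)=0$. □

**Proof of Theorem 3.**

Since $r+3\le J+2$, failure of the theorem gives $\log M_k\le Ck^{1+1/(r+3)}$ for all $k\ge1$. Take $k$ to be the integer part of a small constant times $n^{r+3}$. Then, for some $\kappa>0$ and all large $n$,
$$C^{n+k}\alpha^{-nk}M_k\le\exp(-\kappa n^{r+4}). \tag{13}$$

Let $A=\alpha_1\cdots\alpha_r$. Choose a large integer $n_0$, and put
$$n_{\nu+1}=n_\nu^{\,r+2},\qquad\delta_\nu=A^{-n_\nu},\qquad Y_\nu=\bigcup_{\lambda\in\Lambda_{n_\nu}}\lambda^{-1}E .$$
Let $h_0=\varphi$, and let $h_{\nu+1}$ be $h_\nu$ times a $\delta_{\nu+1}$-cutoff of $Y_\nu$. Then $|h_\nu|\le|\varphi|$ and $\|h_\nu\|_{C^1}\le C/\delta_\nu$.

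On the support of $h_\nu-h_{\nu+1}$ we have $\Delta(\lambda\xi)\ge\delta_{\nu+1}$ for all $\lambda\in\Lambda_{n_\nu}$. Thus Lemma 4 applies with $n=n_\nu$ and $B=A^{n_\nu^{r+3}}$. If $n_0$ is large, (13) gives $|F((h_\nu-h_{\nu+1})e_\tau)|\le e^{-n_\nu}$. Summing, we get
$$|F((\varphi-h_\nu)e_\tau)|\le2e^{-n_0}\qquad\text{for all }\nu\text{ and }\tau. \tag{14}$$

The supports of the $h_\nu$ are very thin. Let $X_0$ be a finite $\delta_0$-net of $I$, and let $X_{\nu+1}$ consist of the points of $Y_\nu$ within $6\delta_\nu$ of $X_\nu$. By induction, $\operatorname{supp}h_\nu$ lies within $3\delta_\nu$ of $X_\nu$. Since $\lambda\delta_\nu\le1$ for $\lambda\in\Lambda_{n_\nu}$, we have $|X_{\nu+1}|\le12d\,n_\nu^r\,|X_\nu|$. Hence, with $n_0$ fixed and $\nu\to\infty$,
$$|X_\nu|\le|X_0|\,(12d)^\nu\,n_\nu^{\,r/(r+1)}=o(n_\nu/\log n_\nu).$$

Dirichlet's theorem, applied to the numbers $n_\nu\xi$ with $\xi\in X_\nu$, gives a number $\tau_\nu$ such that
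$$n_\nu\le\tau_\nu\le n_\nu^{\,|X_\nu|+1}=e^{o(n_\nu)},\qquad\operatorname{dist}(\tau_\nu\xi,\mathbf Z)\le1/n_\nu\quad(\xi\in X_\nu).$$
For large $\nu$ we have $\tau_\nu\delta_\nu\le1/n_\nu$. The function $g_\nu=h_\nu(1-e_{\tau_\nu})$ then satisfies $|g_\nu|\le C/n_\nu$ and $|g_\nu'|\le C/(n_\nu\delta_\nu)$. Its support has measure at most $6\delta_\nu|X_\nu|$. By (9),
$$\|g_\nu\|_A\le C|X_\nu|^{1/2}/n_\nu\longrightarrow0 .$$
Now (14) gives
$$|F(\varphi)|\le4e^{-n_0}+|F(g_\nu)|+|u(\tau_\nu)|.$$
Let $\nu\to\infty$ and use (10), and then let $n_0\to\infty$. We obtain $F(\varphi)=0$. □

**Proof of Theorem 4.**

The function $s$ is the sum of an $L^p$ function and a step function whose Fourier transform is bounded on $I$. For smooth $g$ supported in $I$ we have $\|\hat g\|_\infty\le\|g\|_1\le|I|\,\|g\|_A$. Hölder's inequality therefore gives
$$|F(g)|\le C\,\|g\|_A^{1-1/p}\,\|g\|_1^{1/p}. \tag{15}$$

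Suppose that a relation of the stated kind exists. Then $\alpha_i=a^{v_i}$ for some rational $a>1$ and positive integers $v_i$. Let $A$ be the numerator of $a$, and put $N=n\max v_i$. The first $n$ terms of a path are distinct powers $a^j$ with $0\le j<N$.

*The cutoff.* Fix a large power of two $L_0$, specified below independently of $n$. Let $L$ run through the powers of two from $L_0$ up to the first one with $L^3>N$. For each $L$, divide the indices $j<N$ into blocks $iL\le j<(i+1)L$. For large $n$ there are at most $2N/L$ blocks.

For $0\le l<L$, the number $A^La^{-l}$ is a positive integer not exceeding $A^L$. Hence the set
$$E_L=\bigcup_{0\le l<L}A^La^{-l}E+\mathbf Z$$
has at most $dL$ points modulo $1$. Let $\psi_L$ be an $a^{-L}$-cutoff of $E_L$, and put $\psi_{L,i}(\xi)=\psi_L(A^La^{iL}\xi)$. If $\Delta(a^j\xi)<(Aa)^{-L}$ for some $j$ in block $i$, then $\psi_{L,i}(\xi)=1$. Define
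$$\chi_L=\sum_{|S|\le N/L^3}\ \prod_{i\in S}\psi_{L,i}\prod_{i\notin S}(1-\psi_{L,i}),\qquad\chi=\prod_L\chi_L,$$
where $S$ runs over sets of blocks.

Thus $\chi_L$ is the probability that at most $N/L^3$ events occur among independent events of probabilities $\psi_{L,i}$. In particular, $0\le\chi_L\le1$ and $|\chi_L'|\le\sum_i|\psi_{L,i}'|$. So $\|\varphi\chi\|_{C^1}\le e^{O(n)}$.

Suppose $\chi(\xi)\ne0$. For each $L$, at most $N/L^2$ indices $j<N$ satisfy $\Delta(a^j\xi)<(Aa)^{-L}$, and for the last $L$ none does. Hence
$$\sum_{j<N}\log\frac1{\Delta(a^j\xi)}\le\Big(L_0N+\sum_L2L\,\frac N{L^2}\Big)\log(Aa)=O(n).$$
Lemma 4 therefore applies to $\varphi\chi$ with $B=e^{O(n)}$. Taking $k$ fixed and sufficiently large, we get $F(\varphi\chi)\to0$ as $n\to\infty$.

*The remainder.* As a multilinear polynomial in the $\psi_{L,i}$, the function $\chi_L$ equals $1$ at the $0$–$1$ vectors with at most $N/L^3$ ones, and $0$ at the others. By Möbius inversion,
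$$\chi_L=1+\sum_{|S|>N/L^3}\sigma_S\prod_{i\in S}\psi_{L,i},\qquad|\sigma_S|\le2^{|S|}. \tag{16}$$
For $m>N/L^3$, the number of sets $S$ of size $m$ is at most $(2eN/(Lm))^m\le(2eL^2)^m$. In the rest of the proof, the constants $C$ do not depend on $L_0$.

The support of $\psi_{L,i}$ is covered by intervals of length $6A^{-L}a^{-(i+1)L}$, at most $dL$ per period. For $i'>i$, each such interval is at least six periods of $\psi_{L,i'}$ long. The covering intervals for $i'$ that meet it thus have total length at most $CLa^{-L}$ times its own. By induction on $|S|$, for non-empty $S$ the product $\prod_{i\in S}\psi_{L,i}$ is non-zero on a subset of $I$ of measure at most
$$(CLa^{-L})^{|S|}\le a^{-L|S|/2},$$
provided $L_0$ is large.

Multiply the expansions (16), and consider a term $g=\varphi\prod_L\prod_{i\in S_L}\psi_{L,i}$, with $m_L=|S_L|$. By the periodic form of (9), the moduli of the Fourier coefficients of $\psi_L$ sum to at most $CL$. We also take $L_0$ so large that $\sum_LL^{-1/2}\le1$. Then
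$$\|g\|_A\le C\prod_L(CL)^{m_L},\qquad\|g\|_1\le C\min_La^{-Lm_L/2}\le C\prod_La^{-\sqrt L\,m_L/2}.$$
Applying (15) and summing over all terms except $\varphi$ itself, we find
$$|F(\varphi(1-\chi))|\le C\Big[\prod_L\Big(1+\sum_{m>N/L^3}\rho_L^{\,m}\Big)-1\Big],\qquad\rho_L=CL^3a^{-\sqrt L/(2p)}.$$

Finally, take $L_0$ so large that the sum of $\rho_L$ over all powers of two $L\ge L_0$ is at most $1/2$. Each inner sum is then at most $2\rho_L$, and for fixed $L$ it tends to $0$ as $n\to\infty$. By dominated convergence, the bracket tends to $0$. Together with $F(\varphi\chi)\to0$, this gives $F(\varphi)=0$. □
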